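# Iterative Gaussianization Is Accurate to All Orders on Bayesian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussianization builds a transport map for an unnormalized density by solving a sequence of mean-field variational inference (MFVI) problems in rotated coordinates. Its published guarantees are a stationarity property and a contraction rate for Gaussian targets. We prove that the unmodified algorithm, run with random rotations, approximates regular Bayesian posteriors to every order in the sample size $n$. In dimension $d$, and for each order $m$, the expected KL divergence is at most $(\mathrm{poly}(d,m,\log n)/n)^{m-1}$ after $O(\tau_m\log n)$ iterations, where $\tau_m=(d+2)(d+4)\cdots(d+2m-2)/m!$. This number of iterations is sharp up to an absolute constant. For analytic models with $d\le n^c$, the error eventually falls below $\exp(-n^c)$.

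The proof establishes a Polyak–Łojasiewicz inequality along the iterates, up to an additive error of the stated size. It assumes neither log-concavity of the target nor any regularity of the iterates.

## 1 Introduction

Deterministic approximations to a posterior distribution are cheap to use, but most of them have an error that further computation cannot reduce. For a regular model with $n$ observations, the KL error of MFVI generally stays of order one, because a product distribution ignores correlations [16]. The Laplace approximation and Gaussian variational inference capture correlations but miss skewness, which leaves a KL error of order $1/n$. Normalizing flows are expressive enough to do better, but little is known about the accuracy that their training attains.

Chen and Liu [3] proposed a flow that is trained by MFVI alone. Their algorithm, *iterative Gaussianization*, repeatedly rotates the target, fits a product distribution, and pulls the target back through the fitted coordinatewise map. They proved that the one-step improvement tends to zero and that only the standard Gaussian is stationary. For Gaussian targets they also obtained a contraction rate. They observed that a Polyak–Łojasiewicz (PL) inequality would give a rate more generally, but their sufficient conditions concern the unknown evolving target. The basic question about their main application was left open: *how accurate does iterative Gaussianization become on a non-Gaussian posterior, and after how many iterations?*

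There are two obstacles. First, each MFVI step is a global, possibly nonconvex optimization. It feeds the tails of the current target back into the bulk, and it is not known to preserve smoothness or growth bounds. Second, random rotations remove a Hermite component of degree $m$ only after about $\tau_m\ge2^{m-1}$ steps. Nonlinear errors therefore have exponentially many steps in which to accumulate.

Our contributions are the following.

1. We bound the error of the algorithm by a quantity of order $n^{-(m-1)}$, up to logarithms, for every $m$ (Theorem 1 and Corollary 2). The dimension and the order may both grow polynomially with $n$, which gives accuracy $\exp(-n^c)$ for analytic models.
2. We show that $\tau_m\log n$ is the correct number of iterations for order $m$ (Proposition 3).
3. We prove a PL inequality along the iterates from assumptions on the initial target only (Theorem 4). It rests on one result for each obstacle. MFVI is almost nonexpansive on arbitrary rough errors (Proposition 6). Nonlinear perturbations of a product of random projections accumulate only polylogarithmically in time (Proposition 8).

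Section 2 describes the setting, and Section 3 states the main results. Sections 4 and 5 develop the two parts of the argument, and Section 6 concludes. All proofs are in the appendices.

## 2 Iterative Gaussianization and regular targets

Let $d\ge2$ and $\gamma=\mathcal N(0,I_d)$. We write $F\#p$ for a pushforward, $\|f\|_2$ for the $L^2(\gamma)$ norm of a function, and $\|T\|$ for the Frobenius norm of a tensor. Let $\mathcal F$ be the set of coordinatewise increasing $C^2$-diffeomorphisms of $\mathbb R^d$.

### 2.1 The algorithm

Start from $p^{(0)}=p$. At step $k$, choose $R_k\in O(d)$ and set

$$
F_k\in\operatorname*{argmin}_{F\in\mathcal F}\ \mathrm{KL}\big(F\#\gamma\,\|\,R_k\#p^{(k-1)}\big),\qquad p^{(k)}=(F_k^{-1}\circ R_k)\#p^{(k-1)}.
$$

The approximation to $p$ is $q^{(k)}=(R_1^\top\circ F_1\circ\cdots\circ R_k^\top\circ F_k)\#\gamma$. Its error is

$$
\mathcal E_k=\mathrm{KL}(q^{(k)}\|p)=\mathrm{KL}(\gamma\|p^{(k)}).
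$$

Unless stated otherwise, $R_1$ is any fixed rotation, and $R_2,R_3,\dots$ are independent and Haar distributed.

We also allow inexact solutions. A step has *tolerance* $\iota\ge0$ if the objective at $F_k$ is within $\iota$ of its infimum and is no larger than at the identity. Any measurable choice of such maps is allowed, and $\mathcal E_k$ is then nonincreasing. Following [3], define

$$
\Delta_{\rm MFVI}(p)=\mathrm{KL}(\gamma\|p)-\inf_{F\in\mathcal F}\mathrm{KL}(F\#\gamma\|p),\qquad 
\bar\Delta_{\rm MFVI}(p)=\mathbb E_{R\sim{\rm Haar}}\,\Delta_{\rm MFVI}(R\#p).
$$

### 2.2 Regular targets

After a posterior is centered and standardized, the Taylor term of degree $j\ge3$ in its potential has size $n^{-(j-2)/2}$. The next definition records this structure, with $\varepsilon$ in the role of $n^{-1/2}$.

**Definition.** Let $0<\varepsilon\le1/2$ and $m\ge2$. A density $p\propto e^{-\Psi}\gamma$ is *$(\varepsilon,m)$-regular* if there are symmetric tensors with $\|T_1\|,\|T_2\|\le\varepsilon$ and $\|T_j\|\le\varepsilon^{j-2}$ for $3\le j\le m$, such that

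$$
\Big|\Psi(x)-\sum_{j=1}^m\langle T_j,x^{\otimes j}\rangle\Big|\le2\varepsilon^{m-1}|x|^{m+1}\qquad\text{for }|x|\le\varepsilon^{-1/3},\tag{1}
$$

$$
\int_{|x|>\varepsilon^{-1/3}}\big(e^{-\Psi}+|\Psi|\big)\,d\gamma\le\exp(-\varepsilon^{-1/3}).\tag{2}
$$

Outside the ball, the target is constrained only by the integral (2). It may be rough there and may have further modes.

### 2.3 Related work

**Gaussianization.** Gaussianization was introduced for density estimation by Chen and Gopinath [2], and random rotations were used by Laparra et al. [10]. Draxler et al. [4] analyzed its rate on Gaussian inputs. Thurin et al. [15] obtained rates for the related slice-matching scheme between Gaussians. Brennan et al. [1] studied weak convergence of greedy lazy maps fitted in forward KL, and Sheng et al. [13] optimized one rotation jointly with a product distribution. We know of no published error bound for iterated rotated MFVI on general non-Gaussian posteriors.

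**Higher-order posterior approximation.** Katsevich and Rigollet [9] quantified the accuracy of Gaussian variational inference. Durante et al. [5] gained one order with a skewed approximation. Expansions to arbitrary order go back to Johnson [7]. Katsevich and Katsevich [8] construct polynomial transport maps of arbitrary order, over a much wider range of dimensions than ours. These expansions are built from high derivatives at the mode, one order at a time. Our result concerns a single optimization procedure that is given neither those derivatives nor the desired order.

**Random projections.** The linearization of the algorithm is a randomized Kaczmarz iteration [14]. Its spectral gap, inequality (6) below, comes from the spherical integral lemma of [3]. Our analysis of the nonlinear iteration adapts two classical ideas: Young's estimate for integrals along rough paths [17], and the half derivative in time that energy estimates give for parabolic equations [11].

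## 3 Accuracy guarantee

Define

$$
\tau_m=\prod_{j=1}^{m-1}\frac{d+2j}{j+1},\qquad u=dm\log(1/\varepsilon).
$$

Each factor in the product lies in $[2,d]$. Hence $\tau_m\ge2\tau_{m-1}$ and $\tau_m\le d^{m-1}$.

**Theorem 1 (Accuracy to every order).** *There is an absolute constant $A$ with the following property. Let $p$ be $(\varepsilon,m)$-regular with $u^A\varepsilon\le1$, and let every step have tolerance $\iota\le\varepsilon^{2m}$. Then*

$$
\mathbb E\,\mathrm{KL}(q^{(k)}\|p)\le(u^A\varepsilon)^{2(m-1)}\qquad\text{for all }k\ge N:=\lceil A\tau_m\log(1/\varepsilon)\rceil .
$$

To apply the theorem, consider a posterior $p\propto e^{-n\ell}$, with the prior included in $\ell$. As in [3], assume that $\ell$ is $C^1$ with a gradient of polynomial growth. Let $x^*$ be its minimizer, normalize $\ell(x^*)=0$, and put $y=x-x^*$. Assume that for some $B\ge2$:

- **(a)** $\nabla^2\ell(x^*)\succeq I/B$, and $\|\nabla^j\ell(x)\|_{\rm op}\le j!\,B^j$ for $|y|\le1/B$ and $2\le j\le m+1$.
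- **(b)** $B^{-1}\min(1,|y|^2)+\frac{d+1}{n}\log_+|y|\le\ell(x)\le B(1+|y|)^B$ for all $x$.

We initialize as in [3]. Center at $x^*$ and divide each coordinate by its Laplace standard deviation. Then choose $R_1$ by relative score PCA, so that it diagonalizes $H=\mathbb E_\gamma[x(\nabla\log p(x)+x)^\top]$ for the rescaled target.

**Corollary 2 (Bayesian posteriors).** *There are absolute constants $A',c>0$ such that the following holds for $n\ge2$ and exact MFVI steps. If (a) and (b) hold and $(Bdm\log n)^{A'}\le n$, then*

$$
\mathbb E\,\mathrm{KL}(q^{(k)}\|p)\le\Big(\frac{(Bdm\log n)^{A'}}{n}\Big)^{m-1}\qquad\text{for all }k\ge A'\tau_m\log n .
$$

*If (a) holds for every $m$, $Bd\le n^c$ and $n$ is large, then $\lim_k\mathbb E\,\mathrm{KL}(q^{(k)}\|p)\le\exp(-n^c)$.*

The expectation is over the rotations, with the data fixed. For fixed $B$ and $d$, any error $n^{-M}$ is thus reached in $O(\log n)$ iterations. The same bounds apply to the gap between the ELBO and the log marginal likelihood, since that gap equals the KL divergence.

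As an example, take logistic regression with a standard Gaussian prior, covariates of norm at most $B_0\ge2$, and $\nabla^2\ell(x^*)\succeq I/B_0$. The logistic function is bounded on the strip $|\mathrm{Im}\,z|\le1$, so Cauchy's estimates give (a) for all $m$. Convexity then gives (b). Here $B$ is polynomial in $B_0$.

The number of iterations in Theorem 1 cannot be reduced by more than an absolute constant.

**Proposition 3 (Sharpness of the depth).** *Fix $d\ge2$ and $m\ge3$. Let $p$ be $(\varepsilon,m)$-regular, with $T_j=0$ for $j<m$ and with $T_m$ traceless of norm $\varepsilon^{m-2}$. Let all rotations be Haar and let $\iota\le\varepsilon^{2m}$. For small $\varepsilon$,*

$$
\mathbb E\,\mathcal E_k\ge\varepsilon^{2m-3}\qquad\text{whenever }k\le\tfrac14\tau_m\log(1/\varepsilon).
$$

Theorem 1 follows from the next inequality.

**Theorem 4 (PL inequality along the iterates).** *There is an absolute constant $c>0$ such that, under the assumptions of Theorem 1, with probability at least $1-2\varepsilon^{2m}$,*

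$$
\bar\Delta_{\rm MFVI}(p^{(k)})\ge\frac{c}{\tau_m}\Big(\mathrm{KL}(\gamma\|p^{(k)})-(u^{A-1}\varepsilon)^{2(m-1)}\Big)\qquad\text{for all }k\le N .
$$

The results of this section are proved in Appendix C.

## 4 A polynomial shadow of the iteration

We construct a sequence of polynomials of degree at most $m$ that depends only on $T_1,\dots,T_m$ and the rotations. We then show that the true iterates stay close to it.

**Conventions.** The letters $C,c$ denote positive absolute constants that do not depend on $A$. The letter $L$ denotes a quantity of the form $u^C$. All three may change from line to line, and a hypothesis such as $L\|V\|\le1$ is understood with a sufficiently large exponent. The constant $A$ is chosen last. Put

$$
r=u,\qquad\theta=u^{-A/2},\qquad\rho=\theta/\varepsilon,\qquad\zeta=r^2(r/\rho)^{m-1}.
$$

The assumption $u^A\varepsilon\le1$ forces $\log(1/\varepsilon)\ge A$. Thus $u\ge Adm$ is large, $\rho\ge u^{A/2}$, and $L\theta$ is as small as we need. Also $N\le u^2d^{m-1}$, and therefore

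$$
\log N\le u,\qquad e^{-u}\le\varepsilon^m\le\zeta\le1,\qquad N\zeta\le(u^{6+A/2}\varepsilon)^{m-1}.\tag{3}
$$

### 4.1 Norms and projections

For a power series $f=\sum_j\langle S_j,x^{\otimes j}\rangle$ with symmetric coefficients, let $|f|_s=\sum_js^j\|S_j\|$. This norm is rotation invariant and submultiplicative, and it dominates $\sup_{|x|\le s}|f(x)|$. For polynomials of degree at most $m$ and $s\ge r$,

$$
|\partial_if|_s\le\frac ms|f|_s,\qquad |e^{\pm\Delta/2}f|_s\le e^{dm^2/(2s^2)}|f|_s\le2|f|_s,\tag{4}
$$

where $\Delta$ is the Laplacian.

Let $\mathcal H$ be the space of polynomials of degree at most $m$ with Gaussian mean zero. The *Hermite tensors* $V^{[j]}$ of $V\in\mathcal H$ are the Taylor coefficients of $e^{\Delta/2}V$. They satisfy $\|V\|_2^2=\sum_jj!\|V^{[j]}\|^2$. For $s\ge r$, define the Hilbert norm

$$
\|V\|_s^2=\sum_{j=1}^ms^{2(j-2)}\|V^{[j]}\|^2 .
$$

Let $Jf\in\mathcal H$ be obtained by truncating the Taylor series of $f$ at degree $m$ and subtracting the Gaussian mean. By (4),

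$$
\|Jf\|_s\le2s^{-2}|f|_s,\qquad |V|_s\le2\sqrt m\,s^2\|V\|_s .\tag{5}
$$

An orthonormal frame $o_1,\dots,o_d$ defines the projection onto additive functions,

$$
Pf=\sum_i\big(\mathbb E_\gamma[f\mid o_i^\top x]-\mathbb E_\gamma f\big).
$$

It acts on $V^{[j]}$ by orthogonal projection onto the span of the tensors $o_i^{\otimes j}$. Hence it is an orthogonal projection for every norm $\|\cdot\|_s$.

Let $\bar P$ be the mean of $P$ for a Haar frame. For a symmetric tensor $S$ of order $j$,

$$
\langle S,\bar PS\rangle=\frac{d\,\mathbb E_\gamma\langle S,x^{\otimes j}\rangle^2}{\mathbb E_\gamma|x|^{2j}}\ge\frac{d\,j!\,\|S\|^2}{d(d+2)\cdots(d+2j-2)}=\frac{\|S\|^2}{\tau_j}.\tag{6}
$$

The inequality keeps only the top Hermite component of $\langle S,x^{\otimes j}\rangle$. It is an equality for traceless $S$, so such tensors are eigenvectors of $\bar P$ with eigenvalue $1/\tau_j$.

### 4.2 The polynomial step

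Let $\mathcal G=\Delta-x\cdot\nabla$, which multiplies the Hermite tensor of order $j$ by $-j$. For $W\in\mathcal H$, put $v=\nabla\mathcal G^{-1}W$. If $W=PW$, then $v$ is coordinatewise in the frame of $P$. In those coordinates, pulling $e^{-V}\gamma$ back through $x\mapsto x+v(x)$ replaces $V$ by $V-W+\mathcal N(V,W)$, where

$$
\mathcal N(V,W)=V(x+v)-V(x)+\tfrac12|v|^2+\sum_i\big(\partial_iv_i-\log(1+\partial_iv_i)\big).
$$

The MFVI optimality condition says that the new potential has no additive part. We impose this condition after truncation:

$$
W=PV+PJ\mathcal N(V,W),\qquad V^+=V-W+J\mathcal N(V,W).\tag{7}
$$

The part of $J\mathcal N$ that is linear in $W$ is $\mathcal B(V)W:=J(\nabla V\cdot\nabla\mathcal G^{-1}W)$. The operator $\mathcal B(V)$ is defined on all of $\mathcal H$ and does not depend on the frame.

**Proposition 5.** *Let $s\ge r$. Then $\|\mathcal B(V)W\|_s\le L\|V\|_s\|W\|_s$ for all $V,W\in\mathcal H$. If $L\|V\|_s\le1$, fixed-point iteration for (7), started from $W=0$, converges. Its limit satisfies*

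$$
PW=W,\quad PV^+=0,\quad\|W\|_s\le2\|PV\|_s,\quad\|V^+-V+W-\mathcal B(V)W\|_s\le L\|W\|_s^2,\tag{8}
$$

$$
|\mathcal N(V,W)|_s\le Ls^2\|V\|_s^2,\qquad\|V^+-(I-P)V\|_s\le L\|V\|_s^2 .\tag{9}
$$

The iteration does not involve $s$, so neither does $V^+$.

### 4.3 MFVI follows the polynomial step

Let $\phi(t)=e^{-t}-1+t$, and define

$$
\mathcal K(h)=\min_{a\in\mathbb R}\mathbb E_\gamma\phi(h-a)=\mathbb E_\gamma h+\log\mathbb E_\gamma e^{-h}.
$$

Thus $\mathcal K(h)=\mathrm{KL}(\gamma\|\pi)$ for $\pi\propto e^{-h}\gamma$. Fix a smooth radial cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le1$, equal to one for $|x|\le r/2$ and to zero for $|x|\ge r$. We measure the distance from a target to a polynomial by

$$
\delta(p,V)=\mathcal K\big(\log(\gamma/p)-\chi V\big)^{1/2}.
$$

This quantity involves no derivatives or pointwise bounds of $p$.

**Proposition 6 (Near nonexpansiveness).** *Suppose that $L\|V\|_r\le1$, $L\|V\|_\rho\le1$ and $\delta(p,V)<\infty$. Let $p^+$ result from an MFVI step on $p$ with tolerance $\iota\le\zeta^2$, and let $V^+$ be the polynomial step in the same frame. Then*

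$$
\delta(p^+,V^+)\le(1+L\|V\|_r)\,\delta(p,V)+C\zeta .
$$

A target that is close to a small polynomial satisfies a PL inequality.

**Proposition 7.** *Suppose that $L\|V\|_r\le1$. Write $\delta=\delta(p,V)$ and $\mathcal E=\mathrm{KL}(\gamma\|p)$. Then*

$$
\mathcal E\le C(\|V\|_2^2+\delta^2),\qquad\|V\|_2^2\le C(\mathcal E+\delta^2+\zeta^2),
$$

$$
\bar\Delta_{\rm MFVI}(p)\ge\frac c{\tau_m}\|V\|_2^2-C(\delta^2+\zeta^2).
$$

The results of this section are proved in Appendix A.

## 5 Stability over exponentially many iterations

By (9), the polynomial sequence stays small for about $1/(L\theta)$ steps. This is far fewer than $\tau_m$ when $m$ is large. To go further, we use the fact that the leading nonlinear term in (8) is proportional to the increment of the sequence. Its cumulative effect is therefore a line integral along the trajectory. Such an integral is controlled by half a derivative in time, however long the trajectory is.

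**Proposition 8 (Perturbed random projections).** *Let $P_1,P_2,\dots$ be i.i.d. orthogonal projections with mean $\bar P$ on a finite-dimensional Hilbert space. Let $\mathcal B(V)W$ be bilinear with $\|\mathcal B(V)W\|\le\lambda\|V\|\|W\|$. Let $V_0$ be deterministic, and let $(V_k,W_k)$ be determined by $P_1,\dots,P_k$. Suppose that whenever $\|V_{k-1}\|\le2\|V_0\|$,*

$$
P_kW_k=W_k,\qquad P_kV_k=0,\qquad\|W_k\|\le2\|P_kV_{k-1}\|,
$$

$$
\|V_k-V_{k-1}+W_k-\mathcal B(V_{k-1})W_k\|\le\lambda\|W_k\|^2 .
$$

*If $u\ge\max(C,\log N)$ and $\lambda\|V_0\|\le u^{-10}$, then with probability at least $1-e^{-2u}$,*

$$
\max_{k\le N}\|V_k\|\le2\|V_0\|,\qquad\sum_{k=0}^N\langle V_k,\bar PV_k\rangle\le100u\|V_0\|^2 .
$$

To apply this result, put $O_k=R_k\cdots R_1$ and $p_k=O_k^\top\#p^{(k)}$. Then $p_k$ is obtained from $p_{k-1}$ by an MFVI step in the frame formed by the rows of $O_k$. The frames $O_2,O_3,\dots$ are independent and Haar distributed. Let $P_k$ be the projection of the $k$-th frame, and define

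$$
V_0=J\sum_{j\le m}\langle T_j,x^{\otimes j}\rangle,\qquad V_k=V_{k-1}^+\ \text{ with }P=P_k.
$$

**Proposition 9 (Shadowing).** *Under the assumptions of Theorem 1, with probability at least $1-2\varepsilon^{2m}$, the polynomials $V_k$ are defined for all $k\le N$ and satisfy*

$$
\|V_k\|_r\le4\|V_0\|_r\le32\theta,\qquad\delta(p_k,V_k)\le CN\zeta .
$$

The results of this section are proved in Appendix B.

**Remark (Other rotation rules).** Suppose that $\tau_m\le u$, which holds for fixed $d,m$ and small $\varepsilon$. Then $NL\theta$ is small, and (9) alone gives the bounds on $V_k$ used in the proof of Proposition 9, for any rotations. Theorem 4 then holds surely. Consequently, Theorem 1 also holds for the greedy rule of [3], whose improvement is at least the Haar average.

## 6 Conclusions

On regular posteriors, iterative Gaussianization has no error floor at any polynomial order in the sample size. Order $m$ takes a constant multiple of $\tau_m\log n$ iterations, so the cost of each order is set by the spectral gap of random rotations on the corresponding Hermite space.

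The result has limits. It requires $n$ to be large relative to a fixed power of $d$, and we have not optimized that power. It does not assert that the error tends to zero for fixed $n$, and it does not cover posteriors with several modes of comparable mass. Relative score PCA is used only for the first rotation. Its behavior when used at every iteration is not addressed.

## Appendix A. Proofs for Section 4

We work in the coordinates of the given frame. Expectations without a subscript are under $\gamma$, and $\gamma_1=\mathcal N(0,1)$.

### A.1 Proof of Proposition 5

Since $\|\mathcal G^{-1}W\|_s\le\|W\|_s$, inequalities (4) and (5) give

$$
|v_i|_s\le2m^{3/2}s\|W\|_s,\qquad|\partial_iv_i|_s\le2m^{5/2}\|W\|_s,\qquad|\partial^\alpha V|_s\le2\sqrt m\,s^2(m/s)^{|\alpha|}\|V\|_s .
$$

Hence $|\nabla V\cdot v|_s\le Ls^2\|V\|_s\|W\|_s$, and (5) gives the bound on $\mathcal B$.

Write $\mathcal N=\nabla V\cdot v+Q$, where

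$$
Q(V,W)=\sum_{|\alpha|\ge2}\frac{\partial^\alpha V\,v^\alpha}{\alpha!}+\frac{|v|^2}2+\sum_i\sum_{l\ge2}\frac{(-\partial_iv_i)^l}{l}.
$$

Every term has degree at least two in $W$, and the terms of degree $l$ have total norm at most $s^2(L\|W\|_s)^l$ when $\|V\|_s\le1$. Telescoping each product gives, for $V,W,W'$ of norm at most $1/L$,

$$
|Q(V,W)-Q(V,W')|_s\le Ls^2(\|W\|_s+\|W'\|_s)\|W-W'\|_s .
$$

Consider the map $W\mapsto PV+PJ\mathcal N(V,W)$ on the ball of radius $2\|PV\|_s$ in the range of $P$. It is a $\frac12$-contraction and sends $0$ to $PV$. It therefore preserves the ball, and the iteration converges. The two estimates above, together with $V^+=(I-P)(V+J\mathcal N)$, give (8) and (9). ∎

### A.2 Three lemmas

**Lemma 10.** *If $|b|\le\eta\le1$, then $\mathcal K(h+b)^{1/2}\le(1+C\eta)\mathcal K(h)^{1/2}+C\|b\|_2$.*

*Proof.* The function $\phi$ is comparable to $t^2$ on $[-1,1]$, to $t$ on $[1,\infty)$, and to $e^{-t}$ on $(-\infty,-1]$. It follows that

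$$
|(\sqrt\phi)'|\le C(1+\sqrt\phi),\qquad|t|\le C\big(\sqrt{\phi(t)}+\phi(t)\big),\qquad\min(1,t^2)\le C\phi(t).\tag{10}
$$

The first bound gives $\sqrt{\phi(t+b)}\le\sqrt{\phi(t)}+C|b|(1+\sqrt{\phi(t)})$. Apply this at $t=h-a$, with $a$ optimal, and take $L^2(\gamma)$ norms. ∎

**Lemma 11.** *Let $F$ be an increasing diffeomorphism of $\mathbb R$. Put $q=F\#\gamma_1$ and $\mathsf H^2=\int(\sqrt q-\sqrt{\gamma_1})^2$. Then $\mathbb E_{\gamma_1}\min(1,|F(z)-z|^2)\le C\mathsf H^2$.*

*Proof.* Write $q=(1+\psi)^2\gamma_1$, so that $\|\psi\|_2=\mathsf H$. Let $\bar\Phi$ be the Gaussian tail function, and let $D(z)=\min(1,|F^{-1}(z)-z|)$.

Take $z\ge0$ and put $w=\bar\Phi(z)$. We have $\bar\Phi(F^{-1}(z))=q([z,\infty))$, and $-(\log\bar\Phi)'\ge c$ on $[-1,\infty)$. Therefore

$$
D(z)\le C\min\Big(1,\Big|\frac{q([z,\infty))}{w}-1\Big|\Big)\le\frac Cw\int_z^\infty|\psi|\,d\gamma_1+C\min\Big(1,\frac{\mathsf H^2}w\Big).
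$$

Square and integrate in $w$. Hardy's inequality [6] states that $f\mapsto w^{-1}\int_0^wf$ has norm at most $2$ on $L^2(0,1)$, so the first term contributes at most $C\mathsf H^2$. So does the second, since $\int_0^1\min(1,\mathsf H^2/w)^2dw\le2\mathsf H^2$. The case $z\le0$ is symmetric. Hence $\mathbb E_{\gamma_1}D^2\le C\mathsf H^2$.

The quantity to be bounded is $\mathbb E_qD^2$, which is at most $2\mathbb E_{\gamma_1}D^2+2\mathsf H^2$. ∎

We will use the following fact twice. Let $q=\bigotimes_iq_i$ and $|g|\le\eta$. Expanding $t\mapsto\int g\,d\bigotimes_i((1-t)\gamma_1+tq_i)$ to second order gives

$$
\Big|\mathbb E_qg-\mathbb Eg-\sum_i\int\mathbb E[g\mid x_i]\,d(q_i-\gamma_1)\Big|\le\eta\Big(\sum_i\|q_i-\gamma_1\|_{L^1}\Big)^2.\tag{11}
$$

**Lemma 12.** *Let $p\propto e^{-g-h}\gamma$, where $|g|,|\nabla g|\le\eta\le c/d^2$ and $Pg=0$. Let $F\in\mathcal F$ satisfy $\mathrm{KL}(F\#\gamma\|p)\le\mathrm{KL}(\gamma\|p)+\iota<\infty$. Then $F^{-1}\#p\propto e^{-g-h'}\gamma$, where*

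$$
\mathcal K(h')^{1/2}\le(1+Cd^2\eta)\big(\mathcal K(h)^{1/2}+\sqrt\iota\big).
$$

*Proof.* Let $\pi\propto e^{-h}\gamma$ and $q=F\#\gamma$. Put $\alpha^2=\mathrm{KL}(q\|\pi)$ and $\delta^2=\mathrm{KL}(\gamma\|\pi)=\mathcal K(h)$. The hypothesis on $F$ reads

$$
\alpha^2\le\delta^2+\iota+\mathbb Eg-\mathbb E_qg .
$$

Since $Pg=0$, the linear term in (11) vanishes. Pinsker's inequality gives $\|q_i-\gamma_1\|_{L^1}\le\sqrt2(\alpha+\delta)$. Thus $\alpha^2\le\delta^2+\iota+4d^2\eta(\alpha^2+\delta^2)$, and so

$$
\alpha\le(1+Cd^2\eta)(\delta+\sqrt\iota).
$$

We may take $h'=h_1+b$, with $h_1=\log(\gamma/(F^{-1}\#\pi))$ and $b=g\circ F-g$. By invariance of the KL divergence, $\mathcal K(h_1)=\alpha^2$. Moreover $|b|\le2\eta\min(1,|F(x)-x|)$.

Squared Hellinger distance is at most the KL divergence. Hence the Hellinger distance between $q$ and $\gamma$ is at most $\alpha+\delta$, and the same holds for their marginals. Lemma 11 gives $\|b\|_2\le C\sqrt d\,\eta(\alpha+\delta)$. Lemma 10 completes the proof. ∎

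### A.3 Proof of Proposition 6

Write $\eta=L\|V\|_r$. By (4), (5) and Proposition 5, the functions $\chi V$ and $\chi V^+$ and their gradients are bounded by $\eta$. Also $|V(x)|\le|V|_r\max(1,|x|/r)^m\le e^{|x|}$, and likewise for $V^+$. Since $\mathbb Ee^{|x|^2/4}=2^{d/2}$ and $r=u$ is large, (3) gives

$$
\gamma(|x|>r/4)\le\zeta^2,\qquad\|(1-\chi)V\|_2\le\zeta,\qquad\|(1-\chi)V^+\|_2\le\zeta .\tag{12}
$$

*Step 1: apply the polynomial map.* Let $W$ solve (7). Put $\bar v_i(t)=\chi(te_i)v_i(t)$ and $S=\mathrm{id}+\bar v$. The functions $\bar v_i$, $t\bar v_i$ and $\bar v_i'$ are bounded by $\eta$. Hence $S\in\mathcal F$, and

$$
l:=\Big(\log\frac{S\#\gamma}{\gamma}\Big)\circ S=x\cdot\bar v+\tfrac12|\bar v|^2-\sum_i\log(1+\bar v_i')
$$

is bounded by $\eta$, after enlarging $L$.

Write $p\propto e^{-\chi V-h}\gamma$. Then $p':=S^{-1}\#p$ is proportional to $\exp(-\chi V^+-h\circ S-b)\gamma$, where

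$$
b=l+(\chi V)\circ S-\chi V^+-a
$$

and $a$ is the Gaussian mean subtracted in forming $J\mathcal N$. We have $|b|\le C\eta$ everywhere.

For $|x|\le r/4$, all the cutoffs equal one. There $b$ is the Taylor remainder of $\mathcal N$ beyond degree $m$. By (9) with $s=\rho$, it is at most

$$
(r/\rho)^{m+1}|\mathcal N|_\rho\le(r/\rho)^{m+1}\rho^2=\zeta .
$$

Together with (12), this gives $\|b\|_2\le2\zeta$.

Since $S\#\gamma\le e^\eta\gamma$ and $\phi\ge0$, we also have $\mathcal K(h\circ S)\le e^\eta\mathcal K(h)$. Lemma 10 now gives

$$
\delta(p',V^+)\le(1+C\eta)\,\delta(p,V)+C\zeta .
$$

*Step 2: apply the rest of the MFVI map.* Let $F$ be the map chosen by the algorithm, and put $F'=S^{-1}\circ F\in\mathcal F$. Then $p^+=F'^{-1}\#p'$. Because $S$ is a competitor in the MFVI problem,

$$
\mathrm{KL}(F'\#\gamma\|p')\le\mathrm{KL}(\gamma\|p')+\iota .
$$

Let $g=\chi V^+-P(\chi V^+)$, so that $Pg=0$. The function $P(\chi V^+)$ and its gradient are bounded by $2d\eta$. Its $L^2$ norm is at most $\zeta$, by (12) and $PV^+=0$.

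Use Lemma 10 to replace $\chi V^+$ by $g$, apply Lemma 12, and use Lemma 10 again to return to $\chi V^+$. This gives $\delta(p^+,V^+)\le(1+Cd^3\eta)\,\delta(p',V^+)+C\zeta$. Combining the two steps proves the proposition. ∎

### A.4 Proof of Proposition 7

Write $p\propto e^{-g-h}\gamma$ with $g=\chi V$, and normalize $h$ so that $\mathbb E\phi(h)=\delta^2$. We have $|g|\le\eta\le c/d^2$. The first inequality follows from Lemma 10.

For the second, apply the last bound in (10) to both $h$ and $g+h-a$, where $a$ attains $\mathcal K(g+h)=\mathcal E$. This gives $\mathbb E\min(1,(g-a)^2)\le C(\mathcal E+\delta^2)$. Moving $a$ into $[-\eta,\eta]$ can only decrease the left side. Hence $\mathrm{Var}(g)\le C(\mathcal E+\delta^2)$, and (12) gives the claim.

For the third, fix a frame and put $a_i=\mathbb E[g\mid x_i]-\mathbb Eg$. Let $\sigma^2=\sum_i\|a_i\|_2^2=\|Pg\|_2^2$. We use the competitor

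$$
q=\bigotimes_i(1-a_i)\gamma_1=(1+b)\gamma .
$$

Since $|a_i|\le2\eta$, we have $\mathrm{KL}(q\|\gamma)\le0.6\sigma^2$, $|b|\le1$, and $\|b\|_2^2=\prod_i(1+\|a_i\|_2^2)-1\le2\sigma^2$. By (11), $\mathbb E[bg]\le-(1-d\eta)\sigma^2$. By (10), $|\mathbb E[bh]|\le C(\sigma\delta+\delta^2)$. Therefore

$$
\mathrm{KL}(\gamma\|p)-\mathrm{KL}(q\|p)=-\mathrm{KL}(q\|\gamma)-\mathbb E[bg]-\mathbb E[bh]\ge\tfrac14\sigma^2-C\delta^2 .
$$

By (12), $\sigma^2\ge\frac12\|PV\|_2^2-\zeta^2$. Average over the frame and apply (6). ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 8

The case $V_0=0$ is trivial. Otherwise, rescale so that $\|V_0\|=1$ and $\lambda\le u^{-10}$. Put $\xi_k=V_k-V_{k-1}$ and $D_k=\langle V_k,\bar PV_k\rangle$.

Let $T$ be the first $k$ at which $\|V_k\|>2$ or $\sum_{j\le k}D_j>100u$, capped at $N$. For $1\le k\le T$, the hypotheses give $\|W_k\|\le4$, $\|W_k\|\le2\|\xi_k\|$ and $\|V_k\|\le7$. In particular, $\sum_{k\le T}D_k\le Cu$. It suffices to show that, with the stated probability, neither stopping condition holds at time $T$.

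*Step 1: a norm on sequences.* For a sequence $f$ indexed by $\mathbb Z$, let

$$
[f]=\max\Big\{\sup_k\|f_k\|,\ \max_h\Big(\frac1h\sum_k\|f_k-f_{k-h}\|^2\Big)^{1/2}\Big\},
$$

where $h$ ranges over the powers of two in $[1,2N]$. If $g_k=g_{k-1}$ for all $k\notin[0,N+1]$, then

$$
\Big|\sum_k\langle f_k,g_k-g_{k-1}\rangle\Big|\le Cu\,[f][g].\tag{13}
$$

To see this, put $I_h=h^{-1}\sum_k\langle f_k,g_k-g_{k-h}\rangle$. Then

$$
I_{2h}-I_h=\frac1{2h}\sum_k\langle f_{k+h}-f_k,\ g_k-g_{k-h}\rangle,
$$

which is at most $[f][g]/2$ in absolute value. The largest $h$ exceeds $N$, so the corresponding sum has $O(h)$ nonzero terms and $|I_h|\le C[f][g]$. Summing over the $O(u)$ scales proves (13).

*Step 2: two probabilistic bounds.* Let $\bar W_k$ be the conditional mean of $W_k$ given $P_1,\dots,P_{k-1}$. Since $W_k=P_kW_k$, the Cauchy–Schwarz inequality gives, for $k\le T$ and simultaneously for all vectors $z$,

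$$
|\langle z,\bar W_k\rangle|\le2\langle z,\bar Pz\rangle^{1/2}D_{k-1}^{1/2}.\tag{14}
$$

The martingale $M_t=\sum_{k=1}^{t\wedge T}(W_k-\bar W_k)$ has increments of norm at most $8$ and total conditional variance at most $400u$. Let $M^t$ be the sequence $k\mapsto M_{k\wedge t}$, extended by zero for $k<0$. For each $h$, the process

$$
t\mapsto\big(h^{-1/2}(M^t_k-M^t_{k-h})\big)_{k\in\mathbb Z}
$$

is a Hilbert-space martingale whose increments have the same norms as those of $M$.

We use Pinelis's inequality [12, Theorem 3.4] in its Bernstein form. If a Hilbert-space martingale starts at zero, has increments bounded by $a$, and has total conditional variance at most $b^2$, then its maximal norm exceeds $y$ with probability at most $2\exp(-y^2/(2b^2+2ay/3))$. A union bound over $h$ shows that, except with probability $Cue^{-7u}$,

$$
[M^t]\le100u\qquad\text{for all }t\le T.\tag{15}
$$

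Next, for $k\le T$, the variable $X_k=\|P_kV_{k-1}\|^2/4$ lies in $[0,1]$ and has conditional mean $D_{k-1}/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k=1}^{t\wedge T}(D_{k-1}/8-X_k)$ is a supermartingale. Also $P_kV_{k-1}=-P_k\xi_k$. By Markov's inequality, except with probability $e^{-3u}$,

$$
\sum_{k<T}D_k\le2\sum_{k=1}^T\|\xi_k\|^2+24u .\tag{16}
$$

From now on assume (15) and (16). The rest of the proof is deterministic.

*Step 3: the nonlinear term.* For $t\le T$, let $V^t$ be the sequence equal to $V_k$ for $0\le k\le t$ and to zero elsewhere. Put $z_t=[V^t]$. Then $z_0\le2$, $z_{t+1}\le z_t+10$, and $\sum_{k=1}^t\|\xi_k\|^2\le z_t^2$.

Let $\Gamma(V)=I-(I-\mathcal B(V))^{-1}$. It vanishes at zero and is $4\lambda$-Lipschitz on the ball of radius $7$. Multiplying the assumed recursion by $(I-\mathcal B(V_{k-1}))^{-1}$ gives

$$
\xi_k+W_k=\Gamma(V_{k-1})\xi_k+O(\lambda\|\xi_k\|^2).
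$$

For any sequence $f$, the sequence $k\mapsto\Gamma(V^t_{k-1})^*f_k$ has norm $[\,\cdot\,]$ at most $C\lambda z_t[f]$. Apply (13) to this sequence and $g=V^t$, and bound the extra term $k=t+1$ directly. We obtain

$$
\Big|\sum_{k=1}^t\langle f_k,\xi_k+W_k\rangle\Big|\le C\lambda u\,[f]\,z_t^2 .\tag{17}
$$

*Step 4: half a derivative in time.* Fix $h$ and take

$$
f_k=\frac1h\sum_{j=0}^{h-1}\big(V^t_{k+j}-V^t_{k+j-h}\big).
$$

This is a difference of two averages of shifts of $V^t$. Hence $\sup_k\|f_k\|\le14$, $[f]\le2z_t$, and $\sum_k\langle f_k,\bar Pf_k\rangle\le4\sum_{k\le t}D_k\le Cu$. Exchanging the order of summation gives

$$
\frac1h\sum_k\|V^t_k-V^t_{k-h}\|^2=\sum_k\langle f_k,V^t_k-V^t_{k-1}\rangle\le C+\sum_{k=1}^t\langle f_k,\xi_k\rangle .
$$

Decompose $\xi_k=(\xi_k+W_k)-\bar W_k-(M_k-M_{k-1})$. The three resulting sums are bounded as follows.

- The first is at most $C\lambda uz_t^3$, by (17).
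- The second is at most $Cu$, by (14) and Cauchy–Schwarz.
- The third is at most $Cu^2z_t$, by (13) and (15).

All three bounds are pathwise, so $f$ need not be adapted. Taking the maximum over $h$,

$$
z_t^2\le Cu+Cu^2z_t+C\lambda uz_t^3 .
$$

If $z_t\le u^3$, the last term is at most $z_t^2/2$, and then $z_t\le Cu^2$. Since $z_{t+1}\le z_t+10$, induction gives $z_t\le Cu^2$ for all $t\le T$.

*Step 5: energy.* Apply (17) with $f=V^T$ and $t=T$. We have $\langle V_k,W_k\rangle=0$ and

$$
2\langle V_k,\xi_k\rangle=\|V_k\|^2-\|V_{k-1}\|^2+\|\xi_k\|^2 .
$$

Therefore

$$
\|V_T\|^2+\sum_{k=1}^T\|\xi_k\|^2\le1+C\lambda u^7\le2 .
$$

By (16), $\sum_{k\le T}D_k\le6+24u<100u$. Neither stopping condition holds at time $T$, as required. ∎

### B.2 Proof of Proposition 9

*Initialization.* For $s\in\{r,\rho\}$, the Taylor polynomial in (1) has $|\cdot|_s$ norm at most $4\varepsilon s^3$. By (5), $\|V_0\|_s\le8\varepsilon s\le8\theta$.

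Let $a$ be the Gaussian mean of that polynomial, and put $h=\Psi-\chi V_0-a$. For $|x|\le r/2$, (1) gives $|h|\le2\zeta$. Elsewhere, $\phi(h)\le C(1+e^{-\Psi}+|\Psi|)$, and $|\Psi|\le C$ for $|x|\le\varepsilon^{-1/3}$. By (2), (3) and (12), $\delta(p_0,V_0)\le C\zeta$.

*Boundedness.* By (9), $\|V_1\|_s\le2\|V_0\|_s$ for both values of $s$. The relations (8) are the hypotheses of Proposition 8 with $\lambda=L$. Apply that proposition in the norm $\|\cdot\|_\rho$, starting at time $1$. Apply it also in the norm $\|\cdot\|_r$, conditionally on the past, starting at each time $k\in[1,N]$ for which $\|V_k\|_r\le32\theta$.

The total failure probability is at most $(N+1)e^{-2u}\le2\varepsilon^{2m}$. On the remaining event, for $1\le k\le N$,

$$
\|V_k\|_\rho\le32\theta,\qquad\|V_k\|_r\le4\|V_0\|_r,\qquad\sum_{i=k}^N\langle V_i,\bar PV_i\rangle_r\le100u\|V_k\|_r^2 .\tag{18}
$$

*Summability.* For $k\ge1$ we have $P_kV_k=0$, and hence $V_k^{[1]}=0$. Put $w_j=r^{2(j-2)}\|V_k^{[j]}\|^2$ for $j\ge2$. Hölder's inequality gives

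$$
\sum_jw_j\le\Big(\sum_jd^{-(j-2)}w_j\Big)^{4/5}\Big(\sum_jd^{4(j-2)}w_j\Big)^{1/5}.
$$

Using (6), $\tau_j\le d^{j-1}$ and $\rho/r\ge d^2$, we deduce

$$
\|V_k\|_r^{5/2}\le d\,\langle V_k,\bar PV_k\rangle_r\,\|V_k\|_\rho^{1/2}.
$$

Fix $y>0$, and apply the last bound in (18) from the first time $k\ge1$ at which $\|V_k\|_r\in(y,2y]$. It follows that there are at most $Cdu\sqrt{\theta/y}$ such times. Summing over dyadic $y\le32\theta$ gives

$$
\sum_{k=0}^N\|V_k\|_r\le Cdu\,\theta .
$$

Hence $\prod_k(1+L\|V_k\|_r)\le2$ when $A$ is large. Iterating Proposition 6 gives $\delta(p_k,V_k)\le CN\zeta$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 4

Both $\bar\Delta_{\rm MFVI}$ and $\mathrm{KL}(\gamma\|\cdot)$ are rotation invariant, so we may replace $p^{(k)}$ by $p_k$. On the event of Proposition 9, Proposition 7 gives

$$
\bar\Delta_{\rm MFVI}(p_k)\ge\frac c{\tau_m}\big(\mathcal E_k-C\tau_m(N\zeta)^2\big).
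$$

By (3) and $\tau_m\le u^{m-1}$, the subtracted term is at most $(u^{A-1}\varepsilon)^{2(m-1)}$ when $A$ is large. ∎

### C.2 Proof of Theorem 1

Since $\varepsilon$ is small, $(\varepsilon,m)$-regularity implies $(\varepsilon,m-1)$-regularity for $m\ge3$. The other hypotheses also pass from $m$ to $m-1$. We use induction on $m$.

For $m=2$, conditions (1) and (2) give

$$
\mathcal E_k\le\mathcal E_0\le\mathbb E_\gamma\phi(\Psi)\le Cd^3\varepsilon^2\le(u^A\varepsilon)^2\le1 .
$$

Now let $m\ge3$, and put $N'=\lceil A\tau_{m-1}\log(1/\varepsilon)\rceil$. By induction, $\mathbb E\,\mathcal E_{N'}\le(u^A\varepsilon)^{2(m-2)}$. For $k\ge1$, the rotation $R_{k+1}$ is Haar and independent of the past, so

$$
\mathbb E\,\mathcal E_{k+1}\le\mathbb E\,\mathcal E_k-\mathbb E\,\bar\Delta_{\rm MFVI}(p^{(k)})+\iota .
$$

Use Theorem 4 on its event, and use $\bar\Delta_{\rm MFVI}\ge0$ and $\mathcal E_k\le1$ on the complement. For $1\le k<N$ this gives

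$$
\mathbb E\,\mathcal E_{k+1}\le\Big(1-\frac c{\tau_m}\Big)\mathbb E\,\mathcal E_k+\frac c{\tau_m}\,\omega,
$$

where

$$
\omega=(u^{A-1}\varepsilon)^{2(m-1)}+2\varepsilon^{2m}+\frac{\tau_m\iota}c\le\tfrac12(u^A\varepsilon)^{2(m-1)} .
$$

Since $\tau_m\ge2\tau_{m-1}$, we have $N-N'\ge\frac A2\tau_m\log(1/\varepsilon)-1$. The constant $c$ does not depend on $A$, so $(1-c/\tau_m)^{N-N'}\le\varepsilon^2$ when $A$ is large. Therefore

$$
\mathbb E\,\mathcal E_N\le\varepsilon^2(u^A\varepsilon)^{2(m-2)}+\omega\le(u^A\varepsilon)^{2(m-1)} .
$$

Monotonicity extends the bound to all $k\ge N$. ∎

### C.3 Proof of Corollary 2

Let $\beta$ denote a quantity of the form $(Bd)^C$. Taking $A'$ large ensures that $n$ is large and $\beta\le n^{1/100}$.

After centering and rescaling, the potential is $U(z)=\frac12z^\top\Omega z+U_3(z)$, where $\Omega$ and $\Omega^{-1}$ have norm at most $\beta$. By (a), $|U_3(z)|\le\beta|z|^3/\sqrt n$ for $|z|\le\sqrt n/\beta$. Together with the upper bound in (b) and the Gaussian tail, this gives $\|U_3\|_2\le\beta/\sqrt n$. Gaussian integration by parts yields

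$$
H=I-\mathbb E_\gamma[(zz^\top-I)U(z)]=I-\Omega+O(\beta/\sqrt n).
$$

Hence $R_1\Omega R_1^\top=D+O(\beta/\sqrt n)$ for a positive diagonal matrix $D$.

Let $\tilde p\propto e^{-\Psi}\gamma$ be the image of the rescaled target under $D^{1/2}R_1$, normalized by $\Psi(0)=0$. The scaling $D^{1/2}$ is absorbed by the first MFVI map. Thus the iterates $p^{(k)}$, $k\ge1$, are those of the target $\tilde p$ with the identity as first rotation. We check that $\tilde p$ is $(\varepsilon,m)$-regular with $\varepsilon=\beta^3/\sqrt n$.

Its Taylor tensors satisfy $T_1=0$ and $\|T_2\|\le\beta/\sqrt n$. For $j\ge3$, assumption (a) gives $\|T_j\|\le n(\beta/\sqrt n)^j\le\varepsilon^{j-2}$. Taylor's theorem gives (1) in the same way.

For (2), put $t=\varepsilon^{-1/3}\in[n^{1/7},n^{1/6}]$. Split the integral according to whether $|y|\le1$. The lower bound in (b) gives

$$
\int_{|z|>t}e^{-\Psi}d\gamma\le\beta^de^{-t^2/(2\beta)}+C(\beta\sqrt n)^de^{-n/B}\le\tfrac12e^{-t}.
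$$

The upper bound in (b) gives $|\Psi(z)|\le|z|^2+nB(1+|z|)^B$. The Gaussian integral of this function over $|z|>t$ is also at most $e^{-t}/2$.

Theorem 1 now gives the first claim. For the second, take $c=1/(8A')$ and $m=\lceil n^c\rceil+1$. For large $n$, the base $(Bdm\log n)^{A'}/n$ is then at most $1/e$. ∎

### C.4 Proof of Proposition 3

In this proof, $\tilde O$ hides powers of $\log(1/\varepsilon)$ and constants depending on $d$ and $m$.

Since $T_m$ is traceless, it is the only nonzero Hermite tensor of $V_0=\langle T_m,x^{\otimes m}\rangle$. Put $Y_k=(I-P_k)\cdots(I-P_1)V_0$. By Jensen's inequality and the equality case of (6),

$$
\mathbb E\|Y_k\|_2^2\ge\|\mathbb EY_k\|_2^2=(1-1/\tau_m)^{2k}\,m!\,\varepsilon^{2(m-2)}\ge\varepsilon^{2m-4+3/4}.
$$

The last step uses $\tau_m\ge4$ and $k\le\frac14\tau_m\log(1/\varepsilon)$.

On the event of Proposition 9, summing (9) gives $\|V_k-Y_k\|_r\le kL\|V_0\|_r^2=\tilde O(\varepsilon^{2(m-2)})$. Since $m\ge3$, it follows that $\|V_k-Y_k\|_2=\tilde O(\varepsilon^{m-1})$. Proposition 7 then gives

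$$
\|Y_k\|_2^2\le C\mathcal E_k+\tilde O(\varepsilon^{2(m-1)}).
$$

The complementary event has probability at most $2\varepsilon^{2m}$, and $\|Y_k\|_2\le1$ always. Taking expectations,

$$
C\,\mathbb E\,\mathcal E_k\ge\varepsilon^{2m-4+3/4}-\tilde O(\varepsilon^{2m-2}).
$$

This implies the claim for small $\varepsilon$. ∎
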